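# Quadratic Programs and Complementarity Problems Whose Locally Unique Solutions Are Globally Unique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is proved that a square matrix $M$ is fully semimonotone if and only if, for every vector $q$, any locally unique solution of the linear complementarity problem defined by $M$ and $q$ is its only solution. These matrices thus form the exact class on which Mangasarian's test for local uniqueness decides global uniqueness, a property previously known for matrices with nonnegative principal minors. The connectedness theorem behind the earlier result is shown to fail in the larger class. The corresponding class of quadratic programs, with arbitrary linear term and right-hand sides, is characterized by a copositivity condition. For the nonlinear complementarity problem a sufficient condition is given, and fully semimonotone Jacobians are shown not to be enough.

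## 1. Introduction

In [8] Mangasarian characterized the locally unique solutions of quadratic programs and linear complementarity problems. One of his results starts from a criterion of Kaneko [7] for uniqueness when the matrix is positive semidefinite, and shows that for an arbitrary matrix the criterion still decides *local* uniqueness. We ask how much of the lost conclusion can be recovered. For exactly which matrices does the test of [8] decide *global* uniqueness, whatever the constant vector?

Two partial answers are known. Jones and Gowda [6] proved that if the matrix is a $P_0$-matrix, that is, has nonnegative principal minors, then a solution set with a bounded connected component is connected. A locally unique solution is then the only solution. Facchinei [3] obtained the same conclusions for nonlinear $P_0$ problems, and Gowda and Sznajder [5] for weakly univalent maps. Cottle and Stone [2] introduced the larger class of fully semimonotone matrices. For these, and only for these, every *nondegenerate* locally unique solution is the only solution. Gowda and Pang [4] characterized the stability of a solution within this class, which is a local property. As far as we know, global uniqueness of degenerate solutions has not been settled for this class, and degenerate solutions are the ones for which the full test of [8] is needed.

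Our main result is that local uniqueness implies global uniqueness for every constant vector if and only if the matrix is fully semimonotone (Theorem 3.4). No nondegeneracy, nonsingularity or solvability assumption is made. It follows that the criteria of Kaneko and Mangasarian decide global uniqueness on this class and on no larger one (Corollary 3.5). The result does not come from an extension of the theorem of Jones and Gowda, because that extension is false. We exhibit a fully semimonotone matrix of order four with a disconnected solution set that has a bounded component (Example 3.8).

Section 2 answers the same question for quadratic programs, where a short argument from [8] suffices (Theorem 2.1). Section 4 derives a sufficient condition for the nonlinear complementarity problem (Theorem 4.1). It also shows that Facchinei's theorem does not extend to functions with fully semimonotone Jacobians (Example 4.3).

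Miri and Effati [9] have recently proved Stone's conjecture that a fully semimonotone matrix is a $P_0$-matrix if all its feasible problems are solvable. Each matrix that Theorem 3.4 adds to those of [6] therefore has feasible problems without solutions, and is outside the scope of [9]. Our proof borrows the use of diagonal perturbation and topological degree from [5,6]. Full semimonotonicity does not survive such perturbations, and Lemma 3.3 supplies the part of it that does.

## 2. Globally Unique Solutions of Quadratic Programs

Let $Q$ be a symmetric $n\times n$ matrix, let $A$ and $C$ be $m\times n$ and $k\times n$ matrices, and consider

$$\text{minimize } f(x)=\tfrac12\,xQx+px\qquad\text{subject to } Ax\le b,\ Cx=d. \tag{2.1}$$

As in [8], vectors are not marked for transposition and subscripts select rows or components. A feasible $\bar x$ is a *locally unique solution* if $f(x)>f(\bar x)$ for all other feasible $x$ near $\bar x$. It is a *globally unique solution* if this holds for all other feasible $x$.

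Put $g=Q\bar x+p$ and $I=\{i\mid A_i\bar x=b_i\}$. With the multipliers eliminated, Theorem 2.1 of [8] says that a feasible $\bar x$ is a locally unique solution if and only if

$$A_Iy\le0,\ Cy=0,\ y\ne0\quad\Longrightarrow\quad gy>0,\ \text{ or }\ gy=0\text{ and }yQy>0. \tag{2.2}$$

**2.1 Theorem** (Characterization of quadratic programs for which local uniqueness is global) Let $Q$, $A$ and $C$ be given. Every locally unique solution of (2.1) is globally unique, for all $p$, $b$ and $d$, if and only if each set $J\subset\{1,\dots,m\}$ that satisfies

$$A_Jy=0,\ Cy=0,\ y\neq0\quad\Longrightarrow\quad yQy>0 \tag{2.3}$$

also satisfies

$$A_Jy\le0,\ Cy=0\quad\Longrightarrow\quad yQy\ge0. \tag{2.4}$$

**Proof** (Necessity) Let $J$ satisfy (2.3) and let $y$ violate (2.4). Take $p=-\sum_{i\in J}A_i$, $b_J=0$ and $d=0$. Choose $\lambda>0$ with $f(\lambda y)<0$, and then choose $b_i>\max\{0,\lambda A_iy\}$ for $i\notin J$. The origin satisfies (2.2) and so is a locally unique solution. But $\lambda y$ is feasible and has a smaller objective value.

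(Sufficiency) Let $\bar x$ be a locally unique solution. If $A_Iy=0$, $Cy=0$ and $y\ne0$, then (2.2) applied to $y$ and $-y$ gives $gy=0$ and $yQy>0$. Thus $I$ satisfies (2.3), and hence (2.4). If $\bar x+y$ is feasible and $y\ne0$, both terms of

$$f(\bar x+y)-f(\bar x)=gy+\tfrac12\,yQy$$

are therefore nonnegative, and by (2.2) one of them is positive. $\square$

The results of [8] on complementarity were obtained from the program of minimizing $x(Mx+q)$ subject to $Mx+q\ge0$, $x\ge0$. For the global question that route loses too much. If $J$ consists of the constraints $x\ge0$, then (2.4) requires $xMx\ge0$ for all $x\ge 0$. This excludes even $\begin{pmatrix}1&-3\\0&1\end{pmatrix}$, whose complementarity problem has exactly one solution for every $q$. We therefore treat the complementarity problem directly.

## 3. Globally Unique Solutions of the Linear Complementarity Problem

For a real $n\times n$ matrix $M$ and $q$ in $R^n$, let LCP$(M,q)$ denote the system

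$$w=Mx+q\ge0,\quad x\ge0,\quad xw=0. \tag{3.1}$$

A solution is *locally unique* if it is an isolated point of the solution set, and *globally unique* if there is no other solution. With a solution $\bar x$ and $\bar w=M\bar x+q$ we associate the sets

$$I=\{i\mid\bar w_i>0\},\quad J=\{i\mid\bar x_i>0\},\quad K=\{i\mid\bar x_i=\bar w_i=0\}. \tag{3.2}$$

Theorem 3.1 of [8] states that $\bar x$ is locally unique if and only if $y=0$ is the only solution of

$$z=My,\quad y_I=0,\quad z_J=0,\quad y_K\ge0,\quad z_K\ge0,\quad y_Kz_K=0. \tag{3.3}$$

In particular a *nondegenerate* solution, one with $K$ empty, is locally unique if and only if $M_{JJ}$ is nonsingular. We write $e$ for a vector of ones and $E$ for an identity matrix. The empty matrix has determinant $1$.

If $M_{\alpha\alpha}$ is nonsingular, exchanging $y_i$ with $z_i$ for $i\in\alpha$ turns $z=My$ into an equivalent system $z'=\bar My'$. The matrix $\bar M$ is the *principal pivotal transform* of $M$ on $\alpha$. Its principal minors are

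$$\det\bar M_{\gamma\gamma}=\det M_{\eta\eta}\,/\det M_{\alpha\alpha},\qquad \eta=(\alpha\setminus\gamma)\cup(\gamma\setminus\alpha). \tag{3.4}$$

The same exchange, with an invertible linear change of $q$, turns (3.1) into a complementarity problem with matrix $\bar M$. It preserves $K$, and it preserves local and global uniqueness.

A square matrix $B$ is *semimonotone* if there is no nonzero $v\ge0$ such that $(Bv)_i<0$ whenever $v_i>0$. Equivalently, LCP$(B,q)$ has only the zero solution for each $q>0$. It is *fully semimonotone* if all its principal pivotal transforms, including $B$ itself, are semimonotone. It is an *$R_0$-matrix* if LCP$(B,0)$ has only the zero solution. We shall use the following known facts; see [1,2,9].

**(A)** Principal submatrices and principal pivotal transforms of a fully semimonotone matrix are fully semimonotone. Every $P_0$-matrix is fully semimonotone.

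**(B)** If $M$ is fully semimonotone, a nondegenerate solution with $M_{JJ}$ nonsingular is globally unique. Indeed, pivoting on $J$ makes the constant vector positive.

**(C)** Let $N$ be an $R_0$-matrix. If $N$ is semimonotone, LCP$(N,r)$ is solvable for every $r$. If $N$ is fully semimonotone, it is a $P_0$-matrix.

To recall why, note that the solutions of LCP$(N,r)$ correspond to the preimages of $r$ under the proper map $y\mapsto y^+-Ny^-$. Semimonotonicity leaves $e$ with the single preimage $e$, so the map has degree $1$ and is onto. If $N$ is fully semimonotone and $N_{\beta\beta}$ is nonsingular, then by (B) a point that is negative on $\beta$ and positive elsewhere is the only preimage of its image. The Jacobian determinant there is $\det N_{\beta\beta}$, which must therefore be positive.

**(D)** If $N$ is a $P_0$-matrix and $\varepsilon>0$, then LCP$(N+\varepsilon E,r)$ has exactly one solution, and it depends continuously on $r$. If $N$ is also an $R_0$-matrix, these solutions stay bounded as $\varepsilon\to0$ with $r$ bounded. Otherwise a limit of normalized solutions would be a nonzero solution of LCP$(N,0)$.

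Our first lemma allows a locally unique solution to be pivoted to the origin even when $M_{JJ}$ is singular. A similar choice of a maximal pivot set is made in [9].

**3.1 Lemma** Let $M$ be fully semimonotone and let $\bar x$ be a locally unique solution of (3.1). Then $M_{\alpha\alpha}$ is nonsingular for some $\alpha$ with $J\subset\alpha\subset J\cup K$.

**Proof** Among the sets $\alpha\subset J\cup K$ with $M_{\alpha\alpha}$ nonsingular, choose one with $\alpha\cap J$ maximal. Suppose that $L=J\setminus\alpha$ is nonempty. If $\bar M$ is the transform of $M$ on $\alpha$, the system (3.3) becomes

$$z'=\bar My',\quad y'_i=0\ \ (i\notin L\cup K),\quad z'_L=0,\quad y'_K\ge0,\quad z'_K\ge0,\quad y'_Kz'_K=0. \tag{3.5}$$

We construct a nonzero solution of (3.5). By (3.4) and maximality, $\det\bar M_{\gamma\gamma}=0$ for each $\gamma\subset L\cup K$ that meets $L$. Form the directed graph on $L\cup K$, with loops allowed, that has an arc $j\to i$ when $\bar M_{ij}\ne0$.

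No vertex $j_0$ of $L$ lies on a cycle. For let $j_0\to j_1\to\dots\to j_l\to j_0$ be a shortest cycle through $j_0$, with vertex set $\gamma$. There is no arc $j_a\to j_b$ with $b>a+1$, and no arc $j_a\to j_0$ with $a<l$. Hence this is the only cycle through $j_0$ within $\gamma$. The expansion of $\det\bar M_{\gamma\gamma}$ then has exactly one nonzero term, which is impossible.

Consequently there is a $j\in L$ from which no path of positive length leads to $L$. Let $\rho\subset K$ be the set of vertices reached from $j$ by paths of positive length. The columns of $\bar M$ indexed by $\rho\cup\{j\}$ vanish in the rows $(L\cup K)\setminus\rho$.

The matrix $\bar M_{\rho\rho}$ is semimonotone. If it is not an $R_0$-matrix, put $y'_j=0$ and let $y'_\rho$ be a nonzero solution of LCP$(\bar M_{\rho\rho},0)$. If it is an $R_0$-matrix, or if $\rho$ is empty, put $y'_j=1$ and use (C) to find a solution $y'_\rho$ of LCP$(\bar M_{\rho\rho},\bar M_{\rho j})$. Set the remaining components of $y'$ equal to zero. In both cases $y'$ is a nonzero solution of (3.5), contrary to local uniqueness. $\square$

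The next lemma is known from the study of almost semimonotone matrices [10,11]. We include its short proof.

**3.2 Lemma** Let all proper principal submatrices of $B$ be semimonotone. Then $B$ fails to be semimonotone if and only if $B$ is nonsingular and $B^{-1}\le0$ entrywise.

**Proof** (Necessity) There is a $v>0$ with $Bv<0$. Suppose that $Bz\le0$ and that $z$ has a negative component. For the largest $\lambda$ with $v+\lambda z\ge0$, the vector $v+\lambda z$ has a zero component. It is nonzero because $B(v+\lambda z)<0$. Its support thus indexes a proper principal submatrix that is not semimonotone, a contradiction. So $Bz\le0$ implies $z\ge0$, which gives both conclusions.

(Sufficiency) The vector $v=-B^{-1}e$ is nonnegative and $Bv<0$. $\square$

We come to the principal step. Given a partition $\{I,K\}$ of $\{1,\dots,n\}$, consider these two conditions on $v$ in $R^n$:

$$0\ne v_I\ge0,\qquad (Mv)_i<0\ \text{ for each }i\in I\text{ with }v_i>0, \tag{3.6}$$

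$$v_k(Mv)_k<0\ \text{ for each }k\in K\text{ with }v_k\ne0. \tag{3.7}$$

Semimonotonicity excludes such vectors when $v_K\ge0$. We shall exclude them with no restriction on the signs of $v_K$.

Let $M^\varepsilon$ be $M$ with $\varepsilon$ added to the diagonal entries indexed by $K$. Condition (3.7) arises as follows. Suppose that $\varepsilon>0$ and

$$v_K=s-s',\qquad (M^\varepsilon v)_K=r-r',\qquad s,r,s',r'\ge0,\qquad sr=s'r'=0. \tag{3.8}$$

Then $v_k(Mv)_k+\varepsilon v_k^2=-s_kr'_k-s'_kr_k\le0$ for $k\in K$. Thus (3.8) implies (3.7).

**3.3 Lemma** Let $M$ be fully semimonotone, let $\{I,K\}$ be a partition of $\{1,\dots,n\}$, and let $N=M_{KK}$ be an $R_0$-matrix. Then no vector satisfies both (3.6) and (3.7).

**Proof** For empty $K$ this is semimonotonicity, so let $K$ be nonempty. Suppose that such vectors exist, and choose one for which the support of $v_I$ is minimal. Delete from $M$ the rows and columns of $I$ outside this support. By (A) the hypotheses persist, and now

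$$\text{every }v\text{ satisfying (3.6) and (3.7) has }v_I>0. \tag{3.9}$$

By (A) and (C), $N$ is a $P_0$-matrix. We obtain a contradiction to (B) in three steps.

*Step 1: Choice of a nonsingular principal submatrix.* For $t\in[0,1]^K$ define the matrix $M(t)$ by

$$(M(t)v)_i=(Mv)_i\quad(i\in I),\qquad (M(t)v)_k=t_kv_k+(1-t_k)(Mv)_k\quad(k\in K).$$

Put $T=(0,1]^K$. For $t\in T$,

$$\det M(t)_{KK}=\sum_{\beta\subset K}\det N_{\beta\beta}\prod_{k\in\beta}(1-t_k)\prod_{k\in K\setminus\beta}t_k>0.$$

Hence the Schur complement $S(t)$ of $M(t)_{KK}$ in $M(t)$ is defined and continuous on $T$. Each $y\in R^I$ extends to exactly one $v$ with $v_I=y$ and $(M(t)v)_K=0$, and this $v$ has $(Mv)_I=S(t)y$. Moreover, $v$ satisfies (3.7) if and only if $(M(t)v)_K=0$ for some $t\in T$. It follows that

$$T^-=\{t\in T\mid S(t)\text{ is not semimonotone}\}$$

is nonempty. It also follows, by (3.9), that all proper principal submatrices of $S(t)$ are semimonotone for every $t\in T$.

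Let $D(t)=\det M(t)$ and $T'=\{t\in T\mid D(t)\ne0\}$. Lemma 3.2 gives

$$T^-=\{t\in T'\mid S(t)^{-1}\le0\},$$

so $T^-$ is closed in $T'$. It is open in $T$, because the failure of semimonotonicity is expressed by strict inequalities. Hence a path in $T'$ that starts in $T^-$ stays in $T^-$.

The function $D$ is affine in each coordinate separately. Starting at a point of $T^-$, move the coordinates one at a time to $0$ or $1$, each in a direction along which $|D|$ does not decrease. This gives a path in $[0,1]^K$ on which $D\ne0$ and which ends at a vertex $t^*$. Put

$$\beta=\{k\in K\mid t^*_k=0\},\qquad \alpha=I\cup\beta.$$

Then $\det M_{\alpha\alpha}=D(t^*)\ne0$.

For all small $\delta>0$, the image of this path under $t\mapsto t+\delta(e-t)$ lies in $T'$ and starts in $T^-$. Its endpoint, which equals $\delta$ on $\beta$ and $1$ on $K\setminus\beta$, therefore lies in $T^-$. With $\varepsilon=\delta/(1-\delta)$, the Schur complement at that endpoint is

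$$S_\varepsilon=M_{II}-M_{I\beta}(M_{\beta\beta}+\varepsilon E)^{-1}M_{\beta I}.$$

Thus for all small $\varepsilon>0$,

$$M^\varepsilon_{\alpha\alpha}\text{ and }S_\varepsilon\text{ are nonsingular, and }S_\varepsilon^{-1}\le0. \tag{3.10}$$

*Step 2: A second solution of a perturbed problem.* Let $x'$ equal $1$ on $\alpha$ and $0$ elsewhere. Put $w'=e-x'$ and $q^\varepsilon=w'-M^\varepsilon x'$. Then $x'$ is a nondegenerate solution of LCP$(M^\varepsilon,q^\varepsilon)$ for each $\varepsilon\ge0$. Fix $\varepsilon>0$ satisfying (3.10). We claim that this problem has a solution $x^\varepsilon$ with

$$x^\varepsilon\ne x',\qquad 0\le x^\varepsilon_I\le e. \tag{3.11}$$

For $y\in R^I$, let $X(y)$ be the vector with $X_I(y)=y$ whose part $X_K(y)$ solves LCP$(N+\varepsilon E,\ q^\varepsilon_K+M_{KI}y)$. Define

$$G(y)=(M^\varepsilon X(y)+q^\varepsilon)_I,\qquad \Psi(y)=\min\{y,G(y)\},$$

where the minimum is taken componentwise. By (D) these maps are well defined and continuous. If $\Psi(y)=0$, then $X(y)$ solves LCP$(M^\varepsilon,q^\varepsilon)$. We have $X(e)=x'$ and $G(e)=0$. Since $x'$ is nondegenerate, there is an open ball $U$ about $e$ on which $X_K(y)$ has support $\beta$ and

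$$\Psi(y)=G(y)=S_\varepsilon(y-e). \tag{3.12}$$

Next we show that

$$y\le e,\quad G(y)>0\quad\Longrightarrow\quad y<e. \tag{3.13}$$

For such a $y$ put $v=x'-X(y)$. Then $v_I=e-y$ is nonnegative, and it is nonzero because $G(e)=0$. Also $(Mv)_I=-G(y)<0$. So $v$ satisfies (3.6). It has the form (3.8) and therefore satisfies (3.7). Now (3.9) gives (3.13).

Consider the bounded open set

$$\Omega=\{y\in R^I\mid 0<y<e,\ G(y)>0\}.$$

By (3.13), a point of the closure of $\Omega$ at which $\Psi>0$ belongs to $\Omega$. Hence $\Psi$ takes no strictly positive value on the boundary of $\Omega$, and the Brouwer degree $\deg(\Psi,\Omega,\mu e)$ is the same for all $\mu>0$. This degree is zero, because $\Psi(y)\le y<e$ on $\Omega$.

By (3.10), $S_\varepsilon^{-1}e<0$. For small $\mu>0$ the point $e+\mu S_\varepsilon^{-1}e$ therefore lies in $\Omega\cap U$. By (3.12) it is the only solution of $\Psi(y)=\mu e$ in $U$, and its index is $\pm1$. Since the degree is zero, the equation has another solution in $\Omega\setminus U$. Letting $\mu\to0$ along a suitable sequence gives a point $y\notin U$ with $0\le y\le e$ and $\Psi(y)=0$. Then $x^\varepsilon=X(y)$ satisfies (3.11).

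*Step 3: Passage to the limit.* By (3.11) and (D), the vectors $x^\varepsilon$ stay bounded as $\varepsilon\to0$. Along some sequence they converge to a solution of LCP$(M,q^0)$. Since $x'$ is a nondegenerate solution of that problem and $M_{\alpha\alpha}$ is nonsingular, (B) shows that the limit is $x'$.

Far along the sequence, therefore, $x^\varepsilon$ is positive on $\alpha$ and $M^\varepsilon x^\varepsilon+q^\varepsilon$ is positive off $\alpha$. By complementarity, $x^\varepsilon$ vanishes off $\alpha$ and $M^\varepsilon_{\alpha\alpha}(x^\varepsilon-x')_\alpha=0$. Then (3.10) gives $x^\varepsilon=x'$, which contradicts (3.11). $\square$

We can now prove the main result. Its substance is the implication from (i) to (ii). The equivalence of (i) and (iv) is essentially contained in [2], and is included for comparison.

**3.4 Theorem** (Characterization of matrices for which local uniqueness is global) For a real $n\times n$ matrix $M$ the following are equivalent.

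(i) $M$ is fully semimonotone.

(ii) For every $q$, each locally unique solution of (3.1) is globally unique.

(iii) For every $q$, (3.1) has at most one locally unique solution.

(iv) For almost every $q$, (3.1) has at most one solution.

**Proof** ((i) implies (ii)) Let $\bar x$ be a locally unique solution. Pivot on the set $\alpha$ of Lemma 3.1. Since $\bar w$ vanishes on $\alpha$ and $\bar x$ vanishes off $\alpha$, the solution becomes the origin. By (A) we may thus assume that

$$\bar x=0,\qquad q_I>0,\qquad q_K=0,\qquad I\cup K=\{1,\dots,n\}.$$

If $K$ is empty, the conclusion follows from semimonotonicity. Otherwise the test (3.3) says that $N=M_{KK}$ is an $R_0$-matrix, and by (C) it is a $P_0$-matrix.

Let $x$ be any solution and put $w=Mx+q$. Suppose that $x_I\ne0$. For $\varepsilon>0$ let $s^\varepsilon$ solve LCP$(N+\varepsilon E,-\varepsilon x_K)$, and put

$$r^\varepsilon=(N+\varepsilon E)s^\varepsilon-\varepsilon x_K.$$

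By (D) the vectors $s^\varepsilon$ stay bounded as $\varepsilon\to0$. Their cluster points solve LCP$(N,0)$, so $s^\varepsilon\to0$.

Define $v$ by $v_I=x_I$ and $v_K=x_K-s^\varepsilon$. Since $q_K=0$,

$$(M^\varepsilon v)_K=w_K+\varepsilon x_K-(N+\varepsilon E)s^\varepsilon=w_K-r^\varepsilon.$$

Thus $v$ has the form (3.8) and satisfies (3.7). If $i\in I$ and $x_i>0$, then $w_i=0$, and so

$$(Mv)_i=-q_i-M_{iK}s^\varepsilon<0$$

for small $\varepsilon$. Thus $v$ also satisfies (3.6), contrary to Lemma 3.3. Hence $x_I=0$. But then $x_K$ solves LCP$(N,0)$, and $x=0$.

((ii) implies (iii)) This is immediate.

((i) implies (iv)) If (3.1) has more than one solution, then by (B) each solution is degenerate or has $M_{JJ}$ singular. In either case $q=w-Mx$ lies in a proper subspace spanned by columns of $E$ and $M$. There are only finitely many such subspaces.

((iii) and (iv) each imply (i)) Suppose that (i) fails. After a pivot we may assume that $M$ is not semimonotone. Let $M_{\gamma\gamma}$ be a minimal principal submatrix that is not semimonotone. It is nonsingular by Lemma 3.2, and there is a $v\ge0$ with support $\gamma$ and $(Mv)_\gamma<0$. Take $q_\gamma=-(Mv)_\gamma$, and take $q_i>\max\{0,-(Mv)_i\}$ for $i\notin\gamma$. Then $0$ and $v$ are nondegenerate solutions, each with $M_{JJ}$ nonsingular. Both are locally unique, so (iii) fails. Both persist under all small changes of $q$, so (iv) fails. $\square$

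Combining the theorem with Theorems 3.1 and 3.8 of [8] answers the question of the introduction.

**3.5 Corollary** (Characterization of globally unique solutions) Let $M$ be fully semimonotone and let $\bar x$ solve (3.1). Then $\bar x$ is globally unique if and only if (3.3) has only the zero solution. When $M_{JJ}$ is nonsingular, this holds if and only if

$$M_{KK}-M_{KJ}M_{JJ}^{-1}M_{JK}$$

is an $R_0$-matrix, a condition regarded as satisfied when $K$ is empty. If $M$ is not fully semimonotone, then for some $q$ there is a solution that passes both tests and is not globally unique.

The last assertion is shown by the two nondegenerate solutions constructed in the preceding proof. Theorem 3.4 also restricts the form of the solution set.

**3.6 Corollary** If (3.1) has at most one solution for almost every $q$, then for every $q$ a solution set with more than one point has no isolated points.

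We close the section with two examples. The first shows how far a fully semimonotone matrix can be from a $P_0$-matrix.

**3.7 Example** For an arbitrary square matrix $B$, the matrix

$$M=\begin{pmatrix}0&E\\B&0\end{pmatrix} \tag{3.14}$$

is fully semimonotone. To see this, write $z=My$ as $z^1=y^2$, $z^2=By^1$. A nonsingular principal submatrix must use the same index set $\gamma$ in both halves, with $B_{\gamma\gamma}$ nonsingular. After the pivot, the independent variables are $z^1_i,z^2_i$ for $i\in\gamma$ and $y^1_i,y^2_i$ for $i\notin\gamma$.

Suppose that these variables are nonnegative, and that each positive one has a negative complementary variable. For $i\notin\gamma$ we have $z^1_i=y^2_i\ge0$, so $y^1_i=0$. For $i\in\gamma$ we have $y^2_i=z^1_i\ge0$, so $z^2_i=0$. Since $B_{\gamma\gamma}$ is nonsingular, $y^1=0$ and $z^2=0$. The remaining independent variables are complementary to components of $y^1$ or $z^2$, so they vanish too. Hence every transform is semimonotone.

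Every principal minor of $-B$ occurs among the principal minors of (3.14).

The second example shows that the theorem of Jones and Gowda [6] does not extend to fully semimonotone matrices, although its consequence for isolated solutions does.

**3.8 Example** Let

$$M=\begin{pmatrix}0&-1&1&0\\0&0&0&1\\1&-1&0&0\\1&0&-1&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\0\\1\\1\end{pmatrix}.$$

The nonempty sets $\alpha$ with $M_{\alpha\alpha}$ nonsingular are $\{1,3\}$, $\{1,2,4\}$ and $\{2,3,4\}$. The corresponding transforms are

$$\begin{pmatrix}0&1&1&0\\0&0&0&1\\1&1&0&0\\-1&0&1&0\end{pmatrix},\qquad
\begin{pmatrix}0&0&1&1\\-1&0&1&0\\1&0&0&1\\0&1&0&0\end{pmatrix},\qquad
\begin{pmatrix}0&0&1&-1\\1&0&-1&0\\1&0&0&-1\\0&1&0&0\end{pmatrix}.$$

If a vector violates semimonotonicity, each row in its support has a negative entry in a column of its support. The directed graph of the negative entries then has a cycle. None of the four matrices has such a cycle, so $M$ is fully semimonotone.

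The equations of (3.1) are

$$w_1=2-x_2+x_3,\quad w_2=x_4,\quad w_3=1+x_1-x_2,\quad w_4=1+x_1-x_3.$$

A solution with $x_1=0$ has $x_4=0$, since $x_4>0$ would give in turn $x_2=0$, $w_3=1$, $x_3=0$ and $w_4=1$. The solutions with $x_1=0$ therefore form the compact connected set

$$\{(0,\lambda,0,0)\mid0\le\lambda\le1\}\ \cup\ \{(0,1,\lambda,0)\mid0\le\lambda\le1\}.$$

Every other solution has $w_1=0$ and hence $x_2\ge2$, and $(1,2,0,0)$ is such a solution. Thus the solution set has a bounded component and is not connected.

## 4. Sufficient Conditions for the Global Uniqueness of Solutions of the Nonlinear Complementarity Problem

For $F:R^n\to R^n$ consider the problem

$$F(x)\ge0,\quad x\ge0,\quad xF(x)=0. \tag{4.1}$$

Given a solution $\bar x$, define $I$, $J$ and $K$ by (3.2) with $\bar w=F(\bar x)$. Call a matrix $M$ *admissible for* $\bar x$ if it is fully semimonotone and the system (3.3), formed with these index sets, has only the zero solution.

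**4.1 Theorem** (Sufficient condition for global uniqueness) Let $\bar x$ solve (4.1). Suppose that for each $x\ge0$ there is a matrix $M$, depending on $x$ and admissible for $\bar x$, such that

$$F(x)-F(\bar x)=M(x-\bar x). \tag{4.2}$$

Then $\bar x$ is the only solution of (4.1).

**Proof** Let $x$ solve (4.1), and take $M$ as in (4.2). Both $x$ and $\bar x$ solve LCP$(M,\ F(\bar x)-M\bar x)$, and the index sets of $\bar x$ in this problem are $I$, $J$ and $K$. Corollary 3.5 gives $x=\bar x$. $\square$

**4.2 Corollary** Let $F$ be continuously differentiable and let $\bar x$ solve (4.1). If every matrix in the convex hull of $\{\nabla F(x)\mid x\ge0\}$ is admissible for $\bar x$, then $\bar x$ is the only solution of (4.1).

**Proof** The matrix $\int_0^1\nabla F(\bar x+\lambda(x-\bar x))\,d\lambda$ lies in that convex hull and satisfies (4.2). $\square$

If $F$ is continuously differentiable and $\nabla F(x)$ is a $P_0$-matrix for all $x$, Facchinei's theorem [3] shows that local uniqueness alone implies global uniqueness. No such statement holds for fully semimonotone Jacobians. Indeed, the convex hull cannot be removed from Corollary 4.2.

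**4.3 Example** Write $x=(y,z)$ with $y$ and $z$ in $R^2$, and let

$$F(y,z)=(z-e,\ H(y)),\qquad H(y)=\exp(y_1-1)\,(\cos y_2,\ \sin y_2)-(1,0).$$

At every point $\nabla F$ has the form (3.14) with $B=\nabla H(y)$ nonsingular. It is therefore nonsingular and fully semimonotone everywhere. For each positive integer $l$ the point $(1,2\pi l,1,1)$ solves (4.1) with $I$ and $K$ empty, and it is locally unique by Corollary 4.2 of [8]. Every Jacobian of $F$ is admissible for each of these infinitely many solutions.
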